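\documentclass{amsart}
\usepackage{amssymb,mathtools,fullpage,hyperref}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Fourier Alignment Is Exceptional in Single-Neuron Modular Addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Memana showed that one ReLU neuron trained on addition modulo a prime $p\ge5$ fails, with positive probability, to align with a single Fourier frequency. We show that failure is the typical outcome. No Clarke trajectory whose loss ever falls below the chance level $\log p$ can align. Under standard Gaussian initialization there is a measurable assignment of trajectories for which the probability of failure tends to one as $p\to\infty$. For small Gaussian initializations, including variance $1/p$, all trajectories fail with probability $1-O(1/p)$. An appendix treats gradient descent. For every $p\ge5$ and every fixed step size, the probability of aligning with a single frequency that is present in both layers is zero.
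\end{abstract}
\maketitle

\section{Introduction}
Networks trained to add residues modulo $p$ tend to store their inputs as sinusoids. Nanda et al.\ \cite{NCL} found this structure in small transformers, and Morwani et al.\ \cite{MEO} derived it from margin maximization in wide quadratic networks. He et al.\ \cite{HWCY,HWZCY} described training regimes in which each neuron selects one frequency. Problem MAIS-O60 \cite{O60} asks whether a lone ReLU neuron almost surely does the same.

Memana \cite{Mem} answered this in the negative. That paper constructs open sets of initial conditions from which the neuron dies, or memorizes one entry of the addition table, and it computes the limiting spectra. In each construction exactly one of the $p^2$ inputs is active at the start, whereas a typical Gaussian initialization activates about half of them. The constructions therefore leave open whether alignment is the usual outcome. We prove that it is not. Section~\ref{sec:proof} shows that an aligning neuron must end by guessing uniformly, and then bounds the probability of alignment. Appendix~\ref{app} gives an almost-sure result for gradient descent.

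The main step is to show that a single-frequency critical point of the loss always predicts uniformly. The closest related observations we know are that ReLU training leaks energy out of a single-frequency initialization \cite[Section~6.2]{HWCY}, and that trained ReLU weights can resemble square waves \cite{Swa}. The directional convergence theory for homogeneous networks \cite{JT} requires the data to be fitted, and we do not use it.

\subsection{The problem}
We keep the model of \cite{Mem}. Let $p\ge5$ be prime and $C_p=\Z/p\Z$. Write $\avg$ for a uniform average over indices in $C_p$, and put
\[
\ip fg=\avg fg,\qquad \|f\|^2=\ip ff,\qquad f^\circ=f-\avg f .
\]
The parameter is $\theta=(u,v,w)\in(\R^{C_p})^3$, with $\|\theta\|^2=\|u\|^2+\|v\|^2+\|w\|^2$. The \emph{gate} in row $a$ and column $b$ is $z_{ab}=u(a)+v(b)$, and its \emph{label} is $a+b$. It is \emph{active} if $z_{ab}>0$ and is a \emph{kink} if $z_{ab}=0$. With $h_{ab}=(z_{ab})_+=\max\{z_{ab},0\}$, the loss is
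\[
\cL(\theta)=\avg_{a,b}\Big[\log\sum_{c}e^{h_{ab}w(c)}-h_{ab}w(a+b)\Big].
\]
If $h\equiv0$ or $w$ is constant, every prediction is uniform and $\cL=\log p$.

A \emph{trajectory} is a locally absolutely continuous solution on $[0,\infty)$ of
\begin{equation}\label{flow}
\dot\theta\in\cV(\theta):=-p\,\partial_{\rm C}\cL(\theta),
\end{equation}
where $\partial_{\rm C}$ is the Euclidean Clarke gradient \cite{Cla}. The factor $p$ only changes the unit of time. A \emph{measurable assignment} is a Borel map sending each point to a trajectory that starts there.

For $\zeta\ne0$, let $\cS_\zeta$ be the space of triples whose three components lie in the span of $1$, $\cos(2\pi\zeta a/p)$ and $\sin(2\pi\zeta a/p)$. Put $\cS=\bigcup_{\zeta\ne0}\cS_\zeta$.

\begin{definition}
A trajectory \emph{aligns} if $\theta(t)/\|\theta(t)\|$ converges to a point $(U,V,W)\in\cS$ with $(U^\circ,V^\circ,W^\circ)\neq0$.
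\end{definition}

In the notation of \cite{Mem}, this says that $F_\zeta(U,V,W)=1$ for some $\zeta\neq0$.

\begin{problem}[\cite{O60}, as stated in \cite{Mem}]
Draw the coordinates of $\theta(0)$ independently from $N(0,1)$, and condition on some gate being active. Does the trajectory align almost surely?
\end{problem}

The main theorem of \cite{Mem} gives a measurable assignment for which this probability is less than one. Our main theorem follows. Throughout, $C$ and $c_0$ denote positive absolute constants, which may change from line to line.

\begin{theorem}\label{main}
Let $p\ge5$ be prime.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every trajectory that aligns converges to a point at which $h\equiv0$ or $w$ is constant. In particular, a trajectory with $\cL(\theta(t))<\log p$ at some time does not align.
\item There is a measurable assignment such that, for independent $N(0,1)$ initial coordinates,
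\[
\PP(\text{the trajectory aligns}\mid\text{initially active})\le Ce^{-c_0\sqrt{\log p}}.
\]
\item Let the initial coordinates be independent $N(0,\sigma^2)$ with $0<\sigma\le p^{-4/9}$. Conditionally on initial activity, with probability at least $1-C/p$, every trajectory from $\theta(0)$ reaches a loss below $\log p$ and hence fails to align.
\end{enumerate}
\end{theorem}

\begin{remark}
The threshold in (i) is sharp. The point $u=v=2+\cos(2\pi\,\cdot/p)$, $w=0$ is active, stationary and single-frequency, and its loss is $\log p$. The memorizing trajectories of \cite[Theorem~A.1]{Mem} have limiting loss $(1-p^{-2})\log p$, so their failure to align is a special case of (i).
\end{remark}

\begin{remark}
Like the main theorem of \cite{Mem}, part (ii) chooses a trajectory where several exist. Parts (i) and (iii) involve no choice. We do not know whether (ii) holds for every assignment, or whether the probability is exactly zero for each $p$. The constants we obtain in (ii) and (iii) are poor, so these parts should be read asymptotically.
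\end{remark}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

\subsection{Velocities and Clarke calculus}
Define
\[
\Psi(h)=\log\avg_c e^{hw^\circ(c)},\qquad
H(c)=\avg_a h_{a,c-a},\qquad
G(y)=\avg_{a,b}h_{ab}\,e^{h_{ab}y-\Psi(h_{ab})}.
\]
The function $\Psi$ is convex with $\Psi(0)=\Psi'(0)=0$. Hence $h\Psi'(h)\ge\Psi(h)\ge0$. If $w^\circ\ne0$, then $\Psi'(h)>0$ for $h>0$. We have
\begin{equation}\label{loss}
\cL-\log p=\avg_{a,b}\Psi(h_{ab})-\ip H{w^\circ}.
\end{equation}
Differentiate away from the kinks, then take limits and convex combinations. This shows that every element of $\cV(\theta)$ has the form
\begin{equation}\label{vel}
\begin{aligned}
\dot u(a)&=\avg_b s_{ab}\,[w^\circ(a+b)-\Psi'(h_{ab})],\\
\dot v(b)&=\avg_a s_{ab}\,[w^\circ(a+b)-\Psi'(h_{ab})],\\
\dot w(c)&=H(c)-G(w^\circ(c)).
\end{aligned}
\end{equation}
Here $s_{ab}=1$ if $z_{ab}>0$, $s_{ab}=0$ if $z_{ab}<0$, and $s_{ab}\in[0,1]$ at a kink. Every vector of the form \eqref{vel} satisfies
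\begin{gather}
\|\dot\theta\|=O_p(\|\theta\|),\qquad \avg\dot w=0,\qquad \avg\dot u=\avg\dot v,\label{cons}\\
\ip u{\dot u}+\ip v{\dot v}=\ip w{\dot w}
=\avg_{a,b}h_{ab}[w^\circ(a+b)-\Psi'(h_{ab})]\le\log p-\cL.\label{radial}
\end{gather}
The first equality in \eqref{radial} is the balance law of Du, Hu and Lee \cite{DHL}; see also \cite[Lemma~A.8]{Mem}. The next lemma is a standard descent estimate; compare \cite{DDKL}.

\begin{lemma}\label{escape}
Along a trajectory, $\frac d{dt}\cL=-\|\dot\theta\|^2$ almost everywhere. If all velocities on the ball of radius $r$ about $\theta(t_0)$ have norm at least $g>0$, then $\lim_{t\to\infty}\cL(\theta(t))\le\cL(\theta(t_0))-gr$.
\end{lemma}

\begin{proof}
An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\dot h_{ab}=s_{ab}\dot z_{ab}$ almost everywhere, and the chain rule gives the identity. Since $\cL\ge0$, the trajectory must leave the ball. Up to the exit time, $\int\|\dot\theta\|^2\ge g\int\|\dot\theta\|\ge gr$.
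\end{proof}

\subsection{Single-frequency critical points}

\begin{proposition}\label{crit}
If $\theta\in\cS$ and $0\in\cV(\theta)$, then $h\equiv0$ or $w$ is constant.
\end{proposition}

The equations for $u$ and $v$ confine the active rows and columns to about half a circle. The equation for $w$ requires every label to occur on an active gate. These two demands leave one configuration, which log-convexity excludes.

\begin{proof}
Suppose that $h\not\equiv0$ and $w^\circ\ne0$. We may replace $w$ by $w^\circ$ and, after multiplying all indices by a unit, assume $\zeta=1$. The function $G$ is a positive combination of increasing exponentials. Thus
\begin{equation}\label{HG}
H(c)=G(w(c)),\qquad\text{with $G$ positive, strictly increasing and log-convex.}
\end{equation}
In particular, every residue is the label of an active gate. Let $A$ and $B$ be the sets of rows and of columns that contain an active gate. By \eqref{vel},
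\begin{equation}\label{row}
\sum_b s_{ab}\,w(a+b)>0\qquad(a\in A),
\end{equation}
and likewise for columns. If $v$ were constant, the left side would be $\sum w=0$. So $v$ is nonconstant, and so is $u$.

Extend $u,v,w$ to sinusoids on $\R/p\Z$, with peaks at $\alpha,\beta,\gamma$. Each is a strictly decreasing function of the distance from its peak. A nonempty proper subset of $C_p$ consisting of residues nearest to a given point is an arc of consecutive residues. Its midpoint lies in $\frac12\Z$, within $\frac12$ of that point. For an arc $J$ with midpoint $m$,
\begin{equation}\label{arc}
\sum_{b\in J}w(a+b)=\frac{\sin(\pi|J|/p)}{\sin(\pi/p)}\,w(a+m).
\end{equation}
For $f\in\{u,v,w\}$ we also have
\begin{equation}\label{second}
f(a-1)+f(a+1)-2f(a)=-2\big(1-\cos\tfrac{2\pi}p\big)f^\circ(a).
\end{equation}
Put $n=(p+1)/2$, so that $4\le n+1<p$.

\smallskip
\emph{Step 1: $|A|\le n+1$. If equality holds, then $\beta\in\frac12\Z$ and both end rows of $A$ contain a kink.}

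For $a\in A$, the vector $(s_{ab})_b$ is a convex combination of indicators of sets $J$ with
\[
\{v>-u(a)\}\subset J\subset\{v\ge-u(a)\}.
\]
By \eqref{row} and \eqref{arc}, the point $a+m$ is at distance less than $p/4$ from $\gamma$ for some $m\in\frac12\Z$ with $|m-\beta|\le\frac12$.

If $\beta\notin\frac12\Z$, there are two such values of $m$, and they are $\frac12$ apart. Then $A$ lies in an open arc of length $n$, so $|A|\le n$. If $\beta\in\frac12\Z$, then $A$ lies in the open arc of length $n+\frac12$ centered at $\gamma-\beta$, so $|A|\le n+1$.

When $|A|=n+1$, each end row $a$ is at distance more than $n-(\frac n2+\frac14)=\frac p4$ from $\gamma-\beta$. Hence $w(a+\beta)<0$. The active gates of this row form an arc with midpoint $\beta$, so their contribution to \eqref{row} is not positive. The row must therefore contain a kink. The same statements hold for $B$.

\smallskip
\emph{Step 2: $|A|,|B|\le n$.}

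By symmetry it suffices to exclude $|A|=n+1$. Translate the indices so that $A=\{0,\dots,n\}$ and $B=\{0,\dots,l-1\}$. An end row of $A$ does not maximize $u$, so the column of its kink belongs to $B$. The arc $B$ is symmetric about $\beta$, so $v|_B$ is smallest at both ends. It follows that no corner of $A\times B$ is active. The integer sums $a+b$ of active gates thus lie in $[1,n+l-2]$. They must cover all $p=2n-1$ residues, which forces $l=n+1$.

Step 1 now applies to $B$ as well, and $\alpha=\beta=n/2$. We know that $z_{00}\le0$.

Suppose $z_{00}<0$. The kink in row $0$ then lies in one of the columns $1,\dots,n-1$, so $z_{01}\le0$. Likewise $z_{10}\le0$, and by reflection $z_{n,n-1},z_{n-1,n}\le0$. The sums of active gates lie in $[2,2n-2]$, which has only $p-2$ elements. This is a contradiction.

Suppose $z_{00}=0$. Since $n/2>p/4$, we have $u^\circ(0),v^\circ(0)<0$. By \eqref{second}, $z_{-1,1}+z_{1,-1}>2z_{00}=0$. This is impossible because $-1\notin A$ and $-1\notin B$.

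\smallskip
\emph{Step 3: the remaining configuration.}

Since $A+B=C_p$, both arcs have exactly $n$ elements. Translate so that $A=B=\{0,\dots,n-1\}$. The integer sums then lie in $[0,p-1]$. After applying the reflection $(a,b,c)\mapsto(n-1-a,n-1-b,-1-c)$ if necessary, we may assume $H(0)\le H(-1)$.

Put $d_i=z_{ii}$. Then $pH(0)=d_0>0$. The values of $u$ at interior points of $A$ are at least its values at the ends, and the same holds for $v$ on $B$. Hence
\[
d_1\ge d_0,\qquad pH(1)=z_{01}+z_{10}=d_0+d_1 .
\]
By \eqref{HG}, $w(0)\le w(\pm1)$. So the trough of $w$ lies in $[-\frac12,\frac12]$.

Let $p\ge7$. Then $\frac32<\frac p4$, so $w(1)<0$, and \eqref{second} gives $2w(1)\le w(0)+w(2)$. By \eqref{HG},
\[
H(1)^2\le H(0)H(2).
\]
The index $2$ is interior to $A$ and $B$, so $pH(2)=z_{02}+z_{11}+z_{20}=d_0+d_1+d_2$. The index $1$ is within $(n-2)/2<p/4$ of both $\alpha$ and $\beta$, so \eqref{second} gives $d_0+d_2\le2d_1$. We obtain $(d_0+d_1)^2\le3d_0d_1$, which is false.

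Let $p=5$. Now $d_1$ is the largest gate. Thus $z_{02},z_{20}\le d_1$ and $z_{02}+z_{20}=d_0+d_2\le d_0+d_1$. It follows that $pH(2)\le d_0+2d_1$. The function $w$ is a nonnegative combination of the two unit sinusoids with troughs at $-\frac12$ and $\frac12$. Their values at $0,1,2$ are
\[
\Big(-\tfrac{\sqrt5+1}4,\ \tfrac{\sqrt5-1}4,\ 1\Big)
\qquad\text{and}\qquad
\Big(-\tfrac{\sqrt5+1}4,\ -\tfrac{\sqrt5+1}4,\ \tfrac{\sqrt5-1}4\Big).
\]
Both satisfy $8w(1)\le3w(0)+5w(2)$, and hence so does $w$. By \eqref{HG}, $H(1)^8\le H(0)^3H(2)^5$. With $r=d_1/d_0\ge1$ this gives $(1+r)^8\le(1+2r)^5$. But $(1+r)^8/(1+2r)^5$ is increasing on $[1,\infty)$ and equals $256/243$ at $r=1$. This contradiction completes the proof.
\end{proof}

\subsection{Directions at infinity}
The next lemma also covers gradient descent, for use in the appendix.

\begin{lemma}\label{infinity}
Consider a trajectory, or a sequence whose increments are positive multiples of vectors of the form \eqref{vel}. Suppose that $\|\theta\|\to\infty$ and $\theta/\|\theta\|\to\Theta=(U,V,W)\in\cS$. Then $W=0$ or $U=V=0$.
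\end{lemma}

\begin{proof}
By \eqref{cons}, $\avg W=0$ and $\avg U=\avg V$. Assume $W\ne0$. A nonconstant sinusoid takes each value at most twice on $C_p$, so $W$ has at most two maximizers.

We first claim that $\min U+\max V\ge0$. Otherwise a row $a$ minimizing $U$ eventually has only negative gates. Then $u(a)$ is eventually constant, so $U(a)=0$. This gives $U\ge0>V$, contrary to $\avg U=\avg V$.

We next claim that $a+b$ maximizes $W$ whenever $U(a)+V(b)>0$. The loss on any input $(a,b)$ is at least $h_{ab}(\max w-w(a+b))\ge0$. If the claim failed, we would eventually have $\cL-\log p\ge\varepsilon\|\theta\|^2$ for some $\varepsilon>0$. By \eqref{cons} and \eqref{radial},
\[
\ip\Theta{\dot\theta}\le-2\varepsilon\|\theta\|+o(\|\theta\|)<0 .
\]
This contradicts $\ip\Theta\theta\to\infty$.

Apply both claims to a column maximizing $V$. They show that $U=-\max V$ at $p-2\ge3$ or more residues, and hence everywhere. By symmetry $V$ is constant too. Thus $U=-V$, and equality of the means gives $U=V=0$.
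\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let the trajectory align with $\Theta=(U,V,W)$. If $\|\theta\|\to\infty$, the balance law gives $\|U\|^2+\|V\|^2=\|W\|^2=\frac12$, contrary to Lemma~\ref{infinity}. Hence $\theta(t_k)\to\theta_*$ for some times $t_k\to\infty$. The point $\theta_*$ is a multiple of $\Theta$, so it lies in $\cS$.

If $0\notin\cV(\theta_*)$, then by upper semicontinuity all velocities near $\theta_*$ are bounded away from zero. Lemma~\ref{escape} then contradicts $\cL(\theta(t_k))\to\lim_t\cL(\theta(t))$. So Proposition~\ref{crit} applies to $\theta_*$, and $\cL$ decreases to $\log p$. By \eqref{radial}, $\|\theta(t)\|$ is nonincreasing. Since the direction converges, $\theta(t)\to\theta_*$.
\end{proof}

\subsection{Standard Gaussian initialization}
By (i), an aligning trajectory has nonincreasing norm. A sinusoid of bounded norm has bounded entries, whereas a Gaussian vector has some very negative ones. We show that the trajectory can be chosen to keep such an entry forever. Let
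\[
\cK=\{\theta:\ \min u\le-4,\ \ \min u+\max v\le0\}.
\]

The map $\cV$ is upper semicontinuous, has nonempty compact convex values, and grows at most linearly. We use two classical facts about such inclusions \cite[Theorems~3.3.5 and~3.5.2]{Aub}.

The first is Haddad's viability theorem \cite{Had}. Let $K$ be closed, and suppose that each $\theta\in K$ has some $\xi\in\cV(\theta)$ with $\liminf_{\varepsilon\downarrow0}\operatorname{dist}(\theta+\varepsilon\xi,K)/\varepsilon=0$. Then from every point of $K$ there is a trajectory that stays in $K$.

The second is that the trajectories starting in a compact set form a compact set under locally uniform convergence.

\begin{lemma}\label{viable}
From every point of $\cK$ there is a trajectory that stays in $\cK$.
\end{lemma}

\begin{proof}
Let $\theta\in\cK$, and let $a_0$ minimize $u$. It suffices to find $\dot\theta\in\cV(\theta)$ with $\theta+\varepsilon\dot\theta\in\cK$ for all small $\varepsilon>0$. If $u(a_0)+\max v<0$, every velocity has $\dot u(a_0)=0$, and any of them will do.

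Suppose $u(a_0)+\max v=0$. Lower $u(a_0)$ by $2\delta$. Raise $v(b)$ by $3\delta$ if $w^\circ(a_0+b)<0$, and by $\delta$ otherwise. For small $\delta>0$ the resulting point has no kink. Letting $\delta\downarrow0$ gives an element of $\cV(\theta)$. It has $s_{a_0b}=0$ at the kinks of row $a_0$ with $w^\circ(a_0+b)\ge0$, and $s_{ab}=1$ at all other kinks.

Row $a_0$ has no active gate, so $\dot u(a_0)\le0$. If $b$ maximizes $v$, then all gates in column $b$ are nonnegative. Since $\avg w^\circ=0$,
\[
\dot v(b)=-\tfrac1p\big(w^\circ(a_0+b)\big)_+-\avg_a\Psi'(h_{ab})\le0 .
\]
This velocity has the required property.
\end{proof}

Put $R=1600$. Let $\mathcal G$ be the set of parameters satisfying
\begin{gather}
\|u\|^2+\|v\|^2\le4,\qquad\|w^\circ\|\le2,\qquad\#\{c:w^\circ(c)\le-1\}\ge p/10,\label{G1}\\
\min u\le-R-1,\qquad\min u+\max v\le1/3000.\label{G2}
\end{gather}

\begin{lemma}\label{entry}
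A trajectory that starts in $\mathcal G$ and has $\cL\ge\log p$ on $[0,\frac16]$ meets $\cK$ by time $\frac16$.
\end{lemma}

\begin{proof}
All estimates below are on $[0,\frac16]$. By \eqref{cons} and \eqref{radial}, the two norm bounds in \eqref{G1} persist. Hence
\[
\dot w(c)\le H(c)\le\|u\|+\|v\|<3,\qquad\dot u(a)\le\|w^\circ\|\le2 .
\]
So $m:=\min u\le-R$, and $w^\circ\le-\frac12$ on at least a tenth of the residues. Since $e^y-1-y$ is nonnegative and decreases on $(-\infty,0]$,
\[
\Psi'(1)\ge\Psi(1)=\log\big(1+\avg(e^{w^\circ}-1-w^\circ)\big)
\ge\log\Big(1+\frac{e^{-1/2}-1/2}{10}\Big)>\frac1{100}.
\]

Put $M=\max v$, and suppose that $m+M>0$ throughout. At almost every time, $\dot m=\dot u(a)$ for a minimizing row $a$, and $\dot M=\dot v(b)$ for a maximizing column $b$.

In a minimizing row, $s_{ab}\ne0$ requires $v(b)\ge R$. This holds for at most a fraction $4/R^2$ of the columns. By Cauchy--Schwarz, $\dot m\le4/R=1/400$.

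In a maximizing column every gate is active, so the terms $w^\circ(a+b)$ in \eqref{vel} sum to zero. More than half of the rows have $u(a)\ge-3$, and for these $h_{ab}\ge R-3\ge1$. Hence $\dot M=-\avg_a\Psi'(h_{ab})\le-1/200$.

At time $\frac16$ we obtain $m+M\le\frac1{3000}-\frac1{2400}<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\Gamma$ be the closed family of trajectories that lie in $\cK$ for all $t\ge\frac16$, and let $D$ be the set of their initial points. By the compactness statement above, $D$ is closed. Moreover, the members of $\Gamma$ starting at $\theta\in D$ form a nonempty compact set that depends upper semicontinuously on $\theta$. A measurable set-valued map with nonempty closed values in a Polish space has a measurable selection \cite{KRN}. Select from $\Gamma$ on $D$, and select from all trajectories off $D$. This defines the assignment.

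Suppose that $\theta(0)\in\mathcal G$ and that its assigned trajectory aligns. By (i), $\cL\ge\log p$ at all times. By Lemma~\ref{entry} the trajectory meets $\cK$ by time $\frac16$. Continuing from that point by Lemma~\ref{viable} shows that $\theta(0)\in D$. Therefore the assigned trajectory belongs to $\Gamma$, and its limit lies in $\cS\cap\cK$ with $\|u\|\le2$.

For a sinusoid $u$ with mean $\mu$ and amplitude $\lambda$,
\[
\max|u|\le|\mu|+\lambda\le\sqrt3\,(\mu^2+\lambda^2/2)^{1/2}=\sqrt3\,\|u\| .
\]
Since $2\sqrt3<4$, this is a contradiction. So no assigned trajectory from $\mathcal G$ aligns.

It remains to estimate $\PP(\mathcal G)$, and we may take $p$ large. Let $Q$ be the standard Gaussian upper tail. Since $Q(1.1)>1/10$, Chernoff bounds show that \eqref{G1} fails with probability at most $Ce^{-c_0p}$.

Define $t_p\sim\sqrt{2\log p}$ by $pQ(t_p)=1$, and put $\delta=1/6000$. For $t\ge0$ we have $Q(t+\delta)\le e^{-\delta t}Q(t)$. Hence the maximum of $p$ independent standard Gaussians lies outside $[t_p-\delta,t_p+\delta]$ with probability at most
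\[
e^{-\delta t_p}+\exp\big(-e^{\delta(t_p-\delta)}\big)\le Ce^{-c_0\sqrt{\log p}}.
\]
Applying this to $-\min u$ and to $\max v$ gives \eqref{G2}. Finally, initial activity has probability at least $\frac12$, so conditioning on it at most doubles the bound.
\end{proof}

\subsection{Small Gaussian initialization}
Here the initial loss is close to $\log p$, and we show that the fluctuations of $H$ are enough to drive it below that level. We may again take $p$ large. Write $\theta(0)=\sigma(X,Y,Z)$ with $X,Y,Z$ standard Gaussian, and put $\rho=p^{-0.38}$. We write $H[u,v]$ to show the dependence of $H$ on the input weights.

\begin{lemma}\label{fluct}
With probability $1-O(1/p)$,
\[
c_0p^{-1/2}\le\|H[u,v]^\circ\|\le Cp^{-1/2}\qquad\text{whenever }\|u-X\|,\|v-Y\|\le\rho .
\]
\end{lemma}

\begin{proof}
\emph{The value at $(X,Y)$.} Let $N,N'$ be independent standard Gaussians. Put $f(x)=\E(x+N)_+$ and
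\[
\phi(x,y)=(x+y)_+-f(x)-f(y)+\E f(N).
\]
The kernel $\phi$ has Gaussian mean zero in each variable. Also $\vartheta:=\E\phi(N,N')^2>0$, because $(x+y)_+$ is not a function of $x$ plus a function of $y$. Let $S_c=p^{-1/2}\sum_a\phi(X(a),Y(c-a))$. The difference $\sqrt p\,H[X,Y](c)-S_c$ does not depend on $c$, so
\[
p\|H[X,Y]^\circ\|^2=\avg_cS_c^2-(\avg_cS_c)^2 .
\]

View the terms of $S_c$ as the edges of a perfect matching between rows and columns. A product of such terms has mean zero if some vertex occurs exactly once. Thus $\E S_c^2=\vartheta$, $\E S_c^4=O(1)$, and $\E S_cS_{c'}=0$ for $c\ne c'$.

For $c\neq c'$ the two matchings contain no $4$-cycle, since one would give $2c=2c'$. So only products of two doubled edges contribute to $\E S_c^2S_{c'}^2$. All but $2p$ of these $p^2$ pairs of edges are disjoint, whence $\E S_c^2S_{c'}^2=\vartheta^2+O(1/p)$. Both averages above therefore have variance $O(1/p)$. By Chebyshev's inequality, $\vartheta/2\le p\|H[X,Y]^\circ\|^2\le2\vartheta$ with probability $1-O(1/p)$.

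\smallskip
\emph{Stability.} Use the normalized convolution $(f*g)(c)=\avg_af(a)g(c-a)$ and the normalized Fourier transform. For $\lambda\in\R$, let $I_\lambda=\mathbf 1_{\{X>\lambda\}}$ and $J_\lambda=\mathbf 1_{\{Y>-\lambda\}}$. Then $H[X,Y]=\int_\R I_\lambda*J_\lambda\,d\lambda$. Put $\varepsilon=\rho^{2/3}$. With probability $1-O(1/p)$ the following hold:
\begin{enumerate}[(a)]
\item all entries of $X$ and $Y$ are less than $\log p$ in absolute value;
\item $|\widehat I_\lambda(\zeta)|,|\widehat J_\lambda(\zeta)|\le p^{-1/2}\log p$ for all $\lambda$ and all $\zeta\ne0$;
\item every interval of length $2\varepsilon$ contains at most $2\varepsilon p$ entries of $Y$.
\end{enumerate}
Part (a) is a Gaussian tail bound. For (b), the positions of the $k$ largest entries form a uniformly random $k$-subset. Hoeffding's inequality for sampling without replacement \cite{Hoe} bounds the failure probability for each $k$ and $\zeta$ by $4e^{-c_0\log^2p}$. Part (c) follows from the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, by which the empirical distribution function has uniform error above $x$ with probability at most $2e^{-2px^2}$.

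Given $u,v$ as in the statement, let $\Delta_\lambda=\mathbf 1_{\{u>\lambda\}}-I_\lambda$ and $\Delta'_\lambda=\mathbf 1_{\{v>-\lambda\}}-J_\lambda$. Then
\[
\int\|\Delta_\lambda\|^2\,d\lambda=\int\avg|\Delta_\lambda|\,d\lambda=\avg|u-X|\le\rho,
\]
and likewise for $\Delta'$. If $\Delta'_\lambda(b)\ne0$, then $|Y(b)+\lambda|\le\varepsilon$ or $|v(b)-Y(b)|>\varepsilon$. Hence $\|\Delta'_\lambda\|^2\le2\varepsilon+\rho^2/\varepsilon^2=3\rho^{2/3}$. Now
\[
H[u,v]^\circ-H[X,Y]^\circ=\int\big(\Delta_\lambda*J_\lambda^\circ+I_\lambda^\circ*\Delta'_\lambda+(\Delta_\lambda*\Delta'_\lambda)^\circ\big)\,d\lambda .
\]
By (a), the first two terms vanish for $|\lambda|\ge\log p$. By (b), Parseval and Cauchy--Schwarz, each contributes at most $p^{-1/2}\log p\,\sqrt{2\rho\log p}$ in norm. The third contributes at most $\int(\avg|\Delta_\lambda|)\|\Delta'_\lambda\|\,d\lambda\le\sqrt3\,\rho^{4/3}$. Both bounds are $o(p^{-1/2})$, because $0.38>3/8$.
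\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Work on the event of Lemma~\ref{fluct}. After removing a further event of probability $O(1/p)$, we may assume that $X,Y,Z$ have norms at most $2$ and entries at most $\log p$ in absolute value. We may also assume
\[
|\ip{H[X,Y]^\circ}Z|\le p^{-1}\log p,
\]
since, given $X$ and $Y$, this inner product is a centered Gaussian of variance $\|H[X,Y]^\circ\|^2/p\le C/p^2$.

On the ball $\|\theta-\theta(0)\|\le\sigma\rho$, every coordinate has absolute value at most $\sigma(\log p+\rho\sqrt p)=o(1)$. Thus $h_{ab}|w^\circ(c)|\le1$ there. For $h=h_{ab}$ it follows that
\[
\Psi(h)\le h^2\|w^\circ\|^2,\qquad
|e^{hw^\circ(c)-\Psi(h)}-1|\le Ch\big(|w^\circ(c)|+\|w^\circ\|\big).
\]
Therefore $\|G(w^\circ)-\avg_{a,b}h_{ab}\|\le C\sigma^3$. By Lemma~\ref{fluct} and the homogeneity of $H$, every velocity on the ball satisfies
\[
\|\dot w\|\ge\|H^\circ\|-C\sigma^3\ge c_0\sigma p^{-1/2}.
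\]
On the other hand, \eqref{loss} gives
\[
\cL(\theta(0))-\log p\le C\sigma^4+\sigma^2p^{-1}\log p\le C\sigma^2p^{-8/9}.
\]
By Lemma~\ref{escape}, every trajectory from $\theta(0)$ has
\[
\lim_{t\to\infty}\cL(\theta(t))-\log p\le\sigma^2\big(Cp^{-8/9}-c_0p^{-0.88}\big).
\]
This is negative for large $p$, so by (i) no such trajectory aligns. Conditioning on initial activity at most doubles the exceptional probability.
\end{proof}

\appendix
\section{Probability zero for gradient descent}\label{app}

\subsection{Statement}
For fixed-step gradient descent, \cite[Theorem~A.4]{Mem} exhibits an open set on which alignment fails. The following result concerns almost every initial point.

\begin{theorem}[Fixed-step full-batch gradient descent]\label{gd}
Let $p\ge5$ be prime and $\eta>0$. Consider $\theta_{k+1}=\theta_k-\eta\nabla\cL(\theta_k)$, with $\operatorname{ReLU}'(0)=0$. For Lebesgue-almost every $\theta_0$, the sequence $\theta_k/\|\theta_k\|$ does not converge to any $(U,V,W)\in\cS$ with $W^\circ\ne0$ and $(U^\circ,V^\circ)\ne0$.
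\end{theorem}

\begin{remark}[Scope]
The theorem applies to every initialization that has a density. It makes no claim about limiting directions in which the frequency is absent from one of the two layers. Its proof does not transfer to \eqref{flow}, because sliding along a kink can carry an open set into a null set.
\end{remark}

\subsection{Preimages of null sets}
Pulling null sets back through the update map is a standard device \cite{LSJR}. Cr\u aciun and Ghoshdastidar \cite{CG} justify it for piecewise analytic networks and almost every step size. For the present loss it can be checked directly.

\begin{lemma}\label{null}
Under $T=\mathrm{id}-\eta\nabla\cL$, preimages of null sets are null.
\end{lemma}

\begin{proof}
Off the kink hyperplanes there are finitely many open chambers. On a chamber with active set $P$, the loss agrees with the function $\cL_P$ obtained by setting $h_{ab}=\mathbf 1_P(a,b)z_{ab}$. This function is real-analytic on $\R^{3p}$. If $P=\emptyset$, then $T$ is the identity on the chamber.

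Suppose $P\neq\emptyset$. Write $x=(u,v)$, and let $\Pi$ be the centering matrix. By \eqref{loss},
\[
\cL_P(x,w)=\log p-w^{\mathsf T}Mx+\tfrac12\kappa(x)\,w^{\mathsf T}\Pi w+O(\|w\|^3),
\qquad\kappa(x)=p^{-3}\sum_{(a,b)\in P}z_{ab}^2,
\]
for a constant matrix $M=\Pi M$. The Jacobian determinant of $\mathrm{id}-\eta\nabla\cL_P$ at $(x,0)$ is
\[
\det\big(I-\eta\kappa(x)\Pi-\eta^2MM^{\mathsf T}\big).
\]
This is a polynomial of degree $p-1$ in $\kappa(x)$, which takes every positive value. The Jacobian determinant is thus a nonzero analytic function, and it vanishes only on a null set. The rest of the chamber is covered by countably many open sets on which $T$ is a diffeomorphism.
\end{proof}

\subsection{Frozen rows}
\begin{proof}[Proof of Theorem \ref{gd}]
By Lemma~\ref{null}, almost every orbit avoids any given finite union of proper linear subspaces. We may therefore assume that no iterate has a kink and that $\avg w_0\ne0$.

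Suppose that the direction converges to a triple as in the statement. By symmetry, take $U^\circ\ne0$. The mean of $w_k$ is a nonzero constant, and $\avg w_k/\|\theta_k\|\to\avg W$. Hence $\|\theta_k\|$ converges in $(0,\infty]$. Lemma~\ref{infinity} excludes an infinite limit. So $\theta_k$ tends to a positive multiple $\theta_*=(u_*,v_*,w_*)$ of $(U,V,W)$.

It follows that $\nabla\cL(\theta_k)\to0$, so $0\in\cV(\theta_*)$. Since $w_*$ is nonconstant, Proposition~\ref{crit} gives $\max u_*+\max v_*\le0$. A row that does not maximize $u_*$ therefore has only negative gates near $\theta_*$, and it is eventually frozen. For large $k$, the vector $u_k$ agrees with the sinusoid $u_*$ on all such rows.

If $u_*$ has one maximizer, then $p-1\ge4$ coordinates of $u_k$ lie in a space of dimension at most three, determined by the frequency and the maximizer. If $u_*$ has two maximizers, it is invariant under the reflection of $C_p$ that exchanges them. That reflection fixes only one residue, so two of the $p-2\ge3$ frozen coordinates are equal.

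In either case $\theta_k$ lies in one of finitely many proper subspaces that depend only on $p$. The initial points for which this happens form a null set.
\end{proof}

\begin{thebibliography}{HWZCY26}

\bibitem[Aub91]{Aub} J.-P. Aubin, \emph{Viability Theory}, Birkh\"auser, 1991.

\bibitem[Cla90]{Cla} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, 1990.

\bibitem[CG25]{CG} A. Cr\u aciun and D. Ghoshdastidar, \emph{Non-singularity of the gradient descent map for neural networks with piecewise analytic activations}, arXiv:2510.24466.

\bibitem[DDKL20]{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, \emph{Stochastic subgradient method converges on tame functions}, Found. Comput. Math. 20 (2020), 119--154.

\bibitem[DHL18]{DHL} S. S. Du, W. Hu and J. D. Lee, \emph{Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced}, NeurIPS 2018.

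\bibitem[Had81]{Had} G. Haddad, \emph{Monotone trajectories of differential inclusions and functional differential inclusions with memory}, Israel J. Math. 39 (1981), 83--100.

\bibitem[HWCY26]{HWCY} J. He, L. Wang, S. Chen and Z. Yang, \emph{On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking}, arXiv:2602.16849.

\bibitem[HWZCY26]{HWZCY} J. He, L. Wang, F. Zhang, S. Chen and Z. Yang, \emph{Neural networks provably learn spectral representations for group composition}, arXiv:2606.02993.

\bibitem[Hoe63]{Hoe} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. 58 (1963), 13--30.

\bibitem[JT20]{JT} Z. Ji and M. Telgarsky, \emph{Directional convergence and alignment in deep learning}, NeurIPS 2020.

\bibitem[KRN65]{KRN} K. Kuratowski and C. Ryll-Nardzewski, \emph{A general theorem on selectors}, Bull. Acad. Polon. Sci. 13 (1965), 397--403.

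\bibitem[LSJR16]{LSJR} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, \emph{Gradient descent only converges to minimizers}, COLT 2016.

\bibitem[MAIS26]{O60} MAIS project, \emph{Problem MAIS-O60}, 2026. Cited through \cite[Problem~1.3]{Mem}.

\bibitem[Mas90]{Mas} P. Massart, \emph{The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality}, Ann. Probab. 18 (1990), 1269--1283.

\bibitem[Mem26]{Mem} G. Neelakantan Memana, \emph{A counterexample to Fourier alignment in single-neuron modular addition}, with an appendix drafted by GPT-5.6 Sol, arXiv:2608.04451.

\bibitem[MEO+24]{MEO} D. Morwani, B. L. Edelman, C.-A. Oncescu, R. Zhao and S. Kakade, \emph{Feature emergence via margin maximization: case studies in algebraic tasks}, ICLR 2024.

\bibitem[NCL+23]{NCL} N. Nanda, L. Chan, T. Lieberum, J. Smith and J. Steinhardt, \emph{Progress measures for grokking via mechanistic interpretability}, ICLR 2023.

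\bibitem[Swa26]{Swa} A. Swaroop, \emph{Latent algorithmic structure precedes grokking: a mechanistic study of ReLU MLPs on modular arithmetic}, arXiv:2603.23784.

\end{thebibliography}
\end{document}
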